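# Causal Bandits on Unknown Graphs by Edge Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal bandit learner earns rewards by intervening on the variables of a causal graph. Lu, Meisami and Tewari (2021) showed that when this graph is a tree of unknown orientation, the regret need grow only polylogarithmically with its size at bounded degree. Their proof uses two successive searches, one to orient part of the tree and one to locate the cause of the reward. We give a simpler proof with a single search and a single update rule. It rests on the observation that intervening on both ends of an edge reveals which side of the edge holds the cause. The same search gives their regret bounds for causal forests and for intersection-incomparable graphs. In the last case it also removes the clique number from the $\sqrt T$ term.

## 1 Introduction

In a multi-armed bandit problem with unrelated arms, every arm must be explored separately. If an arm sets one of $n$ variables to one of $K$ values, the resulting regret over $T$ rounds is of order $\sqrt{nKT}$. Causal bandits (Lattimore et al., 2016) reduce this cost by exploiting the causal relations among the variables.

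Lu et al. (2021) showed that the causal graph need not be fully known. Their main theorem concerns a causal tree of maximum degree $d$, whose skeleton is known but whose orientation is not. Their algorithm, CN-UCB, finds the direct cause $X_R$ of the reward by intervening on $O(d\log n)$ variables, and then runs UCB on $X_R$.

Their argument has two search stages. The first moves between central nodes until it has oriented a subtree containing $X_R$. The second searches that subtree by examining central nodes and their children. For general graphs, both stages are rewritten for cliques.

Our goal is to obtain the same guarantees from one search. Delete an edge $u\to v$ from a causal tree. The part containing $v$ consists of the descendants of $v$, so it contains $X_R$ exactly when $v$ affects the reward. The learner does not know beforehand which endpoint is $v$, but it can intervene on both. It can therefore split the tree at any edge it likes, and ordinary bisection applies.

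**Our Contributions.**

1. We prove the main regret bound of Lu et al. (2021), with the same assumptions and inputs, by one loop with one update rule (Theorem 1). The proof needs no orientation stage, central nodes or scan over children.
2. We obtain the bound for causal forests by running this loop on the chain components in reverse topological order (Theorem 2).
3. We show that an intersection-incomparable junction tree answers interventions exactly as a causal tree does. The general bound then follows from the same loop, with $\sqrt{KT}$ in place of $\sqrt{\omega KT}$, where $\omega$ is a clique number (Theorem 3).

The point common to all three results is that *the learner can choose where to split the graph before learning how it is oriented*.

## 2 Related work

The closest work is Lu et al. (2021), which builds on the central node method of Greenewald et al. (2019). We keep their model, their two statistical tests, their sample size and their plan of finding $X_R$ before running UCB (Auer et al., 2002). They also observed that intervening on a tree node reveals its descendants. We know of no other proof of their theorem, and we use none of their lemmas.

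Konobeev et al. (2023) keep or discard the descendants of a tested node, which is essentially our update rule. They choose the node at random, do without the essential graph, and assume detectable effects between all ancestor–descendant pairs. Their method needs $\Omega(n/\log_d n)$ tested nodes on $d$-ary trees, so it does not give the bound considered here. Shahverdikondori et al. (2025) study unknown graphs without identifiability assumptions, where finding the reward's parents can be suboptimal.

Searching a tree by edge queries is classical. The $O(d\log n)$ bound goes back to Ben-Asher and Farchi; see Emamjomeh-Zadeh et al. (2016, Appendix D) for that result and a sharper one. Tao et al. (2019) study reachability queries in a hierarchy of known orientation. Our counting argument is the standard one for balanced edges, and we include it in full. What we add is the reduction of the causal problem to this search.

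For general graphs we borrow the orientation of junction trees and the notion of a residual from Squires et al. (2020). Part (a) of Lemma 3 is essentially theirs, and we reprove it. Part (b) is the further step that lets us reuse the tree search.

## 3 Preliminaries

### 3.1 Causal Models

Let $D$ be a directed acyclic graph on a set $\mathcal X$ of $n\ge2$ variables with values in $[K]=\{1,\dots,K\}$, and let $P$ be their joint distribution. Every node counts as its own ancestor and descendant.

A *directed tree* is a tree oriented away from a root, or equivalently an oriented tree in which no node has two parents. The *branches* at a node $w$ are the components left when $w$ is deleted. The descendant set $\mathrm{De}(w)$ consists of all nodes outside the branch containing the parent of $w$. For the root it is the whole tree.

The *essential graph* $\mathcal E(D)$ is obtained from $D$ by removing the direction of each edge that is reversed in some Markov equivalent graph. Its *chain components* are the connected components formed by its undirected edges. We call $D$ a *causal forest* if they are all trees.

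Theorems 2 and 3 use two standard facts (Verma and Pearl, 1990; Andersson et al., 1997).

- **(E1)** The chain components have a topological order: each directed edge of $\mathcal E(D)$ leads from a component to a strictly later one.
- **(E2)** Each chain component is chordal and contains no v-structure of $D$, that is, no $a\to z\leftarrow b$ with $a$ and $b$ nonadjacent.

### 3.2 Causal Bandit Problems

The actions are the interventions $\mathrm{do}(v=x)$ for $v\in\mathcal X$ and $x\in[K]$. The learner may also play the empty intervention $\mathrm{do}()$. Each play yields a fresh sample of all variables and of the reward.

The conditional mean of the reward, given the action and the variables, depends only on the value of one unknown variable $X_R$. Under action $a$, the reward has mean $\mu_a\in[0,1]$ and $1$-subgaussian noise. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{a_t}\Big).$$

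We call a variable **active** if it is an ancestor of $X_R$. The following assumptions are those of Lu et al. (2021).

**Assumption 1.** The model is causally sufficient, Markov and faithful.

**Assumption 2 (Causal Effect Identifiability).** There is an $\varepsilon>0$ such that every edge $v\to u$ of $D$ satisfies $|P(u=y\mid\mathrm{do}(v=x))-P(u=y)|>\varepsilon$ for some $x,y\in[K]$.

**Assumption 3 (Reward Identifiability).** There is a $\Delta>0$ such that every active $v$ satisfies $|\mu_{\mathrm{do}(v=x)}-\mu_{\mathrm{do}()}|\ge\Delta$ for some $x\in[K]$.

From Assumption 1 we use only that an intervention on $v$ does not change the distribution of its nondescendants. As in Lu et al. (2021), the learner is given $\mathcal E(D)$, $P$, $\varepsilon$ and $\Delta$. For a directed tree, $\mathcal E(D)$ is the skeleton.

Throughout, we fix $T\ge1$ and $\delta\in(0,1)$ and set
$$B=\left\lceil\max\left\{\frac{32}{\Delta^2}\ln\frac{8nK}{\delta},\ \frac{2}{\varepsilon^2}\ln\frac{8n^2K^2}{\delta}\right\}\right\rceil,\qquad L=\ln\frac{4KT}{\delta}.$$
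The notation $\widetilde O$ hides logarithmic factors in $K$, $T$ and $1/\delta$, but none in $n$.

## 4 EB-UCB for trees and forests

We call our algorithm Edge Bisection UCB (EB-UCB). We state its guarantee first. All proofs are in Appendix A.

**Theorem 1 (Regret Guarantee for Causal Trees).** *Let $D$ be a directed tree whose skeleton has maximum degree $d$. Under Assumptions 1–3, with probability at least $1-\delta$, EB-UCB satisfies*
$$R_T\le KB(2d\ln n+5)+4\sqrt{2KTL}
=\widetilde O\left(K\max\left\{\frac1{\Delta^2},\frac1{\varepsilon^2}\right\}d(\log n)^2+\sqrt{KT}\right).$$

This is the rate in Theorem 1 of Lu et al. (2021), and it holds for every horizon. Their theorem is worded for CN-UCB, so Appendix A.1 ends by deriving the bound for that algorithm as well.

### 4.1 Description for EB-UCB

The learner first plays $\mathrm{do}()$ for $B$ rounds and records the average reward $\hat R$.

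**Probes.** To *probe* a variable $v$, play each action $\mathrm{do}(v=x)$ for $B$ rounds and make two kinds of decision.

- Declare $v$ active exactly when one of the $K$ average rewards differs from $\hat R$ by more than $\Delta/2$.
- Declare a neighbor $u$ a child of $v$ if some empirical frequency $\hat P(u=y\mid\mathrm{do}(v=x))$ differs from $P(u=y)$ by more than $\varepsilon/2$. Otherwise declare it a parent.

Answers are stored and reused if $v$ is probed again. In a tree, a correct probe of $v$ tells us whether $v$ is active and identifies its parent, if any. It therefore also gives $\mathrm{De}(v)$.

**Search.** The learner maintains a set $S$ of candidates for $X_R$.

> **Algorithm 1: Bisect$(\mathcal T)$**
>
> 1. Set $S\leftarrow V(\mathcal T)$.
> 2. While $|S|>1$, choose an edge of the subtree $\mathcal T[S]$ that splits it most evenly. For each of its two endpoints $w$, probe $w$ and set
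> $$S\leftarrow\begin{cases}S\cap\mathrm{De}(w)&\text{if $w$ is active},\\ S\setminus\mathrm{De}(w)&\text{otherwise}.\end{cases}\tag{1}$$
> 3. If $S=\{w\}$ and a probe finds $w$ active, return $w$. Otherwise return *none*.

For example, let $D$ be $X_1\leftarrow X_2\leftarrow X_3\to X_4\to X_5\to X_6$, with $X_R=X_2$. The edge $X_3X_4$ leaves $S=\{X_1,X_2,X_3\}$. The edge $X_2X_3$ then leaves $\{X_1,X_2\}$, and the last edge leaves $\{X_2\}$.

**UCB.** The remaining rounds are spent on the $K$ interventions on the returned variable. Each is played once. After that, the learner maximizes the average reward plus $\sqrt{2L/s}$, where the average is over the arm's $s$ plays in this phase.

If incorrect answers stall the search or leave no variable to use, the learner plays arbitrarily.

### 4.2 Extension of EB-UCB to causal forests

Run Bisect on the chain components in reverse topological order, and pass the first variable returned to UCB. Parents and descendants are taken within the current component.

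The order matters, although Lu et al. (2021) leave it unspecified. In $X_1\to X_3\leftarrow X_2$ with $X_R=X_3$, all three components contain an active variable, and only the last contains $X_R$.

**Theorem 2 (Regret Guarantee for Causal Forests).** *Let $D$ be a causal forest with $C(D)$ chain components, each of maximum degree at most $d$. Under Assumptions 1–3, with probability at least $1-\delta$, this algorithm satisfies*
$$R_T=\widetilde O\left(K\max\left\{\frac1{\Delta^2},\frac1{\varepsilon^2}\right\}(d+C(D))(\log n)^2+\sqrt{KT}\right).$$

## 5 Extension of EB-UCB to a general class of causal graphs

### 5.1 Preliminaries for the general graph class

Every chordal graph $G$ has a *junction tree* $\mathcal T_G$. Its nodes are the maximal cliques of $G$, and the cliques containing any given variable form a subtree. The *separator* of a tree edge $CC'$ is $C\cap C'$. It is nonempty when $G$ is connected.

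We call $\mathcal T_G$ *intersection-incomparable* if, for any two distinct edges sharing a node, neither separator contains the other. Lu et al. (2021) impose this condition on the union of all junction trees of $G$, which implies it for each one.

Write $\omega(G)$ for the largest clique size and $d(\mathcal T_G)$ for the maximum degree of $\mathcal T_G$. Let $G_R$ be the chain component containing $X_R$, and let $\mathcal C_{\max}$ be the largest number of maximal cliques in a chain component.

### 5.2 EB-UCB for general causal graphs

We run Algorithm 1 unchanged on $\mathcal T_G$. To do so, we need only define directions, activity and probes for cliques.

- **Directions.** Orient a tree edge as $C\to C'$ if $x\to y$ in $D$ for all $x\in C\cap C'$ and $y\in C'\setminus C$. If both directions qualify, break the tie by a fixed numbering of the cliques. Lemma 3 shows that the result is a directed tree.
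- **Activity.** The *residual* of $C$ is $C^\circ=C\setminus\mathrm{Pa}(C)$, where $\mathrm{Pa}(C)$ is the parent clique, or $\emptyset$ at the root. Call $C$ active if $C^\circ$ contains an active variable.
- **Probes.** To probe $C$, probe its at most $\omega(G)$ variables. This orients every edge of $D$ that touches $C$. It therefore reveals $\mathrm{Pa}(C)$ and whether $C$ is active.

Visit the components in reverse topological order until Bisect returns a clique. Then run UCB on the active variable of that clique that has no active child in the clique.

**Theorem 3 (Regret Guarantee for General Graphs).** *Suppose that $\mathcal T_G$ is intersection-incomparable for every chain component $G$. Under Assumptions 1–3, with probability at least $1-\delta$, this algorithm satisfies*
$$R_T=\widetilde O\left(\Big(d(\mathcal T_{G_R})\,\omega(G_R)+\sum_G\omega(G)\Big)K\max\left\{\frac1{\Delta^2},\frac1{\varepsilon^2}\right\}\log n\,\log(2\mathcal C_{\max})+\sqrt{KT}\right).$$

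Theorem 3 of Lu et al. (2021) has $\sqrt{\omega(G_R)KT}$ as its last term. We write $\log(2\mathcal C_{\max})$ for their $\log\mathcal C_{\max}$ because probes are still needed when $\mathcal C_{\max}=1$, as in an edgeless graph.

## 6 Discussion

Two probes simulate an edge query, and this reduces the causal tree problem to bisection. Forests require only an order on the components. General graphs require only the check that junction trees respond to probes as causal trees do.

The simplification costs a constant factor. On trees we use about $2d\ln n$ probes, against about $(d+2)\log_2n$ for CN-UCB. The ratio of these quantities is below $2\ln2\approx1.39$. We have not revisited the lower bounds of Lu et al. (2021). It would be interesting to find equally short arguments for rewards with several direct causes, or for models with hidden confounders.

## References

Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25(2):505–541.

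Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256.

Emamjomeh-Zadeh, E., Kempe, D., and Singhal, V. (2016). Deterministic and probabilistic binary search in graphs. *STOC*. Full version: arXiv:1503.00805.

Greenewald, K., Katz, D., Shanmugam, K., Magliacane, S., Kocaoglu, M., Boix-Adserà, E., and Bresler, G. (2019). Sample efficient active learning of causal trees. *NeurIPS*.

Konobeev, M., Etesami, J., and Kiyavash, N. (2023). Causal bandits without graph learning. arXiv:2301.11401.

Lattimore, F., Lattimore, T., and Reid, M. D. (2016). Causal bandits: Learning good interventions via causal inference. *NeurIPS*.

Lu, Y., Meisami, A., and Tewari, A. (2021). Causal bandits with unknown graph structure. *NeurIPS*. arXiv:2106.02988.

Shahverdikondori, M., Etesami, J., and Kiyavash, N. (2025). Graph learning is suboptimal in causal bandits. arXiv:2510.16811.

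Squires, C., Magliacane, S., Greenewald, K., Katz, D., Kocaoglu, M., and Shanmugam, K. (2020). Active structure learning of causal DAGs via directed clique trees. *NeurIPS*. arXiv:2011.00641.

Tao, Y., Li, Y., and Li, G. (2019). Interactive graph search. *SIGMOD*.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

## A Proof for Theorems

### A.1 Proof for Theorem 1

The first lemma is routine, and contains all the probability needed for the three theorems.

**Lemma 1 (From Probes to Regret).** *Suppose that a search, when its probes are answered correctly, finds $X_R$ after probing at most $M$ variables. Then, with probability at least $1-\delta$, this search followed by UCB has regret*
$$R_T\le KB(M+2)+4\sqrt{2KTL}.$$

*Proof.* Draw all samples in advance: $B$ for each action, and $T$ further rewards for each action $\mathrm{do}(X_R=k)$.

By Hoeffding's inequality, an average of $s$ independent $\sigma$-subgaussian variables deviates from its mean by at least $\eta$ with probability at most $2e^{-s\eta^2/(2\sigma^2)}$. We apply this to three families:

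- the $nK$ differences between an average reward and $\hat R$, with $\sigma=\sqrt2$ and $\eta=\Delta/2$;
- the at most $n^2K^2$ empirical frequencies, with $\sigma=1/2$ and $\eta=\varepsilon/2$;
- the $KT$ running averages available to UCB on $X_R$, with $\sigma=1$ and $\eta=\sqrt{2L/s}$.

The probability that any of these deviations occurs is at most
$$2nKe^{-B\Delta^2/16}+2n^2K^2e^{-B\varepsilon^2/2}+2KTe^{-L}\le\frac\delta4+\frac\delta4+\frac\delta2 .$$
Assume that none occurs.

Intervening on $v$ does not change the distribution of a parent of $v$. If $v$ is inactive, it does not change the distribution of $X_R$ either, and hence leaves the mean reward fixed. In these cases the tested differences stay below their thresholds. For a child of $v$, or for an active $v$, Assumption 2 or 3 respectively puts some tested difference above its threshold. So every probe is correct, and the rounds before UCB contribute regret at most $B+KBM$.

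For every action $a$,
$$\mu_a=\sum_kP(X_R=k\mid a)\,\mu_{\mathrm{do}(X_R=k)},$$
so some intervention on $X_R$ is optimal. If UCB selects an arm with $s\ge1$ earlier plays, its index is at least that of an optimal arm, and hence at least the optimal mean. The selected arm's gap is therefore at most $2\sqrt{2L/s}$. With $T_k$ plays of arm $k$, the UCB phase has regret at most
$$K+\sum_{k=1}^K4\sqrt{2LT_k}\le K+4\sqrt{2KTL}.$$
Since $B+K\le2KB$, the lemma follows. ∎

**Lemma 2 (Edge Bisection).** *Let $\mathcal T$ be a directed tree with $N$ nodes and maximum degree $d$, and suppose that probes are correct.*

*(a) If the active nodes are exactly the ancestors of a node $t$, then Bisect returns $t$ using at most $2d\ln N+3$ probes.*

*(b) If no node is active, then Bisect returns none using at most $2\log_2N+1$ probes.*

*Proof.* Both $\mathrm{De}(w)$ and its complement are subtrees or empty. Intersections preserve this property, so $S$ is always a subtree or empty.

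Consider one iteration, and let $m=|S|$. Suppose that the chosen edge $uv$ leaves $s\le m/2$ nodes on the side of $u$. Then *every branch of $\mathcal T[S]$ at $v$ has at most $s$ nodes*. Otherwise, cutting off a larger branch would give two parts with more than $s$ nodes each, since the other part contains $v$ and the side of $u$. That split would be more even. In particular, $m-1\le ds$.

(a) A node $w$ is active exactly when $t\in\mathrm{De}(w)$, so (1) never removes $t$. One of $u,v$ is the head of the chosen edge, and its descendants form one side of that edge. The new set $S'$ therefore lies on a single side, which gives
$$|S'|-1\le m-s-1\le(1-1/d)(m-1).$$
After $k$ iterations, $|S|-1\le(N-1)e^{-k/d}$. Thus $S=\{t\}$ within $\lceil d\ln N\rceil$ iterations.

(b) Since $v$ is inactive, (1) keeps at most one branch at $v$, namely that of its parent. Hence $|S'|\le s\le m/2$, and there are at most $\log_2N$ iterations. The last step returns *none*.

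In both cases each iteration uses two probes, and the last step uses at most one. ∎

*Proof of Theorem 1.* Apply Lemma 2(a) with $t=X_R$, and then Lemma 1 with $M=2d\ln n+3$. ∎

**Remark on the original CN-UCB.** The same invariant gives the bound for CN-UCB, which uses the same probes. We follow its authors' description, in which a discarded node stays discarded during a stage. A *central node* of $S$ is one whose branches in $S$ each have at most $|S|/2$ nodes.

Stage 1 of CN-UCB applies (1) at central nodes until it meets an active node $v$. Each inactive node at least halves $S$, and $X_R$ remains in $S$. This takes at most $\log_2n+1$ probes.

Stage 2 restarts from $S=\mathrm{De}(v)$, which contains $X_R$. While $|S|>1$, it applies (1) at a central node and, if that node is active, at all its children. What remains is either that node alone or a subset of one branch. So at most $d+1$ probes halve $S$.

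Lemma 1 with $M=(d+2)\log_2n+1$ now gives the rate of Theorem 1 for CN-UCB.

### A.2 Proof for Theorem 2

For any $D$, fact (E1) has the following consequence.

> **(∗)** No component later than $G_R$ contains an active variable, and every directed path from a variable of $G_R$ to $X_R$ stays in $G_R$.

In a causal forest, two parents of a node within its component would form a v-structure. By (E2), each component is therefore a directed tree.

By (∗), Lemma 2(b) applies to every component visited before $G_R$, and Lemma 2(a) applies to $G_R$ with $t=X_R$. Now use Lemma 1 with
$$M=2d\ln n+C(D)(2\log_2n+3).\qquad∎$$

### A.3 Proof for Theorem 3

**Lemma 3 (Junction Trees Behave as Causal Trees).** *Let $G$ be a chain component with an intersection-incomparable junction tree $\mathcal T_G$.*

*(a) The rule of Section 5.2 makes $\mathcal T_G$ a directed tree.*

*(b) For a variable $x$ of $G$, let $\tau(x)$ be the clique nearest the root that contains $x$. If $G=G_R$, the active cliques are exactly the ancestors of $\tau(X_R)$.*

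*Proof.* (a) Fix a topological order of $D$. The direction $C\to C'$ qualifies exactly when $C\cap C'$ is an initial segment of $C'$ in this order.

Suppose that neither direction qualifies. Then the last variable $z$ of $C\cap C'$ has parents $a\in C\setminus C'$ and $b\in C'\setminus C$. The cliques containing $a$ and those containing $b$ lie on opposite sides of the edge $CC'$. So $a$ and $b$ are nonadjacent, contrary to (E2). Thus every edge is oriented.

Two edges entering the same clique would have separators that are both initial segments of it, and hence nested. Incomparability excludes this, so no clique has two parents.

(b) The cliques containing $x$ form a subtree, so $\tau(x)$ is the unique clique whose residual contains $x$. In particular, $\tau(X_R)$ is active.

Suppose that $C\to C'$ and that $C'$ is active. The separator $C\cap C'$ is not contained in $\mathrm{Pa}(C)$. This follows from incomparability, or from nonemptiness if $C$ is the root. So the separator contains some $x\in C^\circ$. This $x$ is a parent of every variable of $(C')^\circ$, and is therefore active. Hence $C$ is active, and by induction so is every ancestor of $\tau(X_R)$.

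For the converse, we claim that if $x\to y$ within $G$, then $\tau(x)$ is an ancestor of $\tau(y)$. Both are ancestors of a clique containing $x$ and $y$, so one is an ancestor of the other. If $\tau(y)$ were strictly above $C=\tau(x)$, the subtree property would give $y\in C\cap\mathrm{Pa}(C)$. Since $x\in C^\circ$, this would force $y\to x$, a contradiction.

An active clique equals $\tau(x)$ for some active $x$. By (∗), the claim applies along a directed path from $x$ to $X_R$. So this clique is an ancestor of $\tau(X_R)$. ∎

*Proof of Theorem 3.* Suppose that probes are correct. By (∗), the components visited before $G_R$ have no active clique, so Lemma 2(b) applies to their junction trees. On $\mathcal T_{G_R}$, Lemmas 3 and 2(a) show that Bisect returns $\tau(X_R)$.

Every other active variable in this clique is both a neighbor and an ancestor of $X_R$, and hence a parent of it. By acyclicity, $X_R$ has no active child. The algorithm therefore selects $X_R$.

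A probe of a clique of $G$ costs at most $\omega(G)$ probes of variables. The theorem follows from Lemma 1 with
$$M=2\,d(\mathcal T_{G_R})\,\omega(G_R)\ln\mathcal C_{\max}+(2\log_2\mathcal C_{\max}+3)\sum_G\omega(G).\qquad∎$$
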